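# A Sharp Long-Horizon Ceiling for Monotone EWMA Banks of Any Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Tan (2026) scores exposure sequences by passing exponentially weighted moving averages (EWMAs) of monotone transforms through a monotone head. At horizon 24, one trained channel reproduces a trailing-window mean only approximately. We determine how far any widening of this one-layer design can go at long horizons.

Exposures are either i.i.d. with finite variance or capped hidden Markov, with positive transition density, geometric mixing, and atoms at zero and at the cap. For weighted means whose weight profile is stretched over increasingly many lags, no bank of channels asymptotically outranks the best plain sum of channels, whatever its width, transforms and monotone head. For a trailing mean whose length stays below a fixed fraction of the horizon, the resulting ceiling is strictly below one. A single untransformed EWMA attains it exactly when a sign condition on long-run covariances holds, as it does for i.i.d., two-valued and associated exposures. In that case, for a long window and a much longer horizon, the ceiling is Pearson correlation $0.9025$ and Spearman correlation $0.8941$. For i.i.d. exposures, the limiting Spearman ceiling for the longest run and for a fixed-decay early-window EWMA is zero.

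## 1 Introduction

A risk score is often required to be non-decreasing in every exposure. Tan (2026) enforces this with learned EWMA channels and a monotone head, and measures which hand-crafted statistics a channel can replace. At horizon $T=24$, the Spearman correlations are $0.946$–$0.967$ for trailing means, $0.924$ for the longest run and $0.628$ for an early-window EWMA. That study leaves the status of the window ceiling open and does not examine longer horizons. The obvious way to improve these numbers is to add channels and enlarge the head.

There is no information bottleneck to prevent this. With $T$ distinct decays, the channels determine the whole sequence, and on binary data one channel with decay $1/3$ already does. The only obstruction is order. Take $3\le w<T$ and two sequences that differ only at lags $w-3,\dots,w$, where one reads $(1,0,0,1)$ and the other $(0,1,1,0)$. Every channel weakly prefers the first, since $1-\alpha-\alpha^2+\alpha^3\ge0$. The trailing mean of length $w$ prefers the second.

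One such pair says little about accuracy on typical data. We show that order obstructions have a cost that does not vanish at long horizons, and we compute it exactly.

**Claims.** Each claim is asymptotic and uses the process classes of Section 4.

- **C1 (a nonlinear head adds nothing).** For stretched weighted means, the best ranking attainable by monotone banks is approached by plain sums of channels (Theorem 1).
- **C2 (one channel is optimal for windows).** For a trailing mean, one EWMA is as good as every bank if and only if a covariance sign condition holds. The ceiling then depends only on $T/w$ (Theorem 2).
- **C3 (runs and early windows fall to chance).** For i.i.d. exposures, no bank retains positive rank correlation with the longest run or with a fixed-decay early-window EWMA (Theorem 3).

**Contributions.** The bounds allow the width, decays, transforms and head to depend arbitrarily on the horizon and on the data law. The channel states therefore need not obey a central limit theorem. Our main tool is a coupling that moves a typical sequence in a prescribed Gaussian direction while lowering no channel, for all decays and transforms at once.

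**Paper organization.** Section 2 reviews earlier work, and Sections 3 and 4 define the models and the data. Section 5 gives the results and Section 6 their limits. The longer proofs are in the appendices.

## 2 Related Work

### 2.1 Monotone networks and linear recurrences

Monotone feed-forward networks can approximate all continuous monotone functions on a cube (Sill, 1997; Mikulincer and Reichman, 2022). Linear recurrences with unconstrained nonlinear readouts are also universal (Boyd and Chua, 1985). Our results quantify the loss when a diagonal recurrence and its readout must both be monotone.

The closest work is Tan (2026). It proves, by two-sequence examples, that a single channel cannot exactly rank the longest run or the early window, but it proves no bound on correlation. Singh (2026) studies the limits of fixed-decay averages empirically. Karzand (arXiv:2612.42036) studies linear scores for polyhedral cone orders, including under Gaussian inputs.

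### 2.2 Discounting orders and exponential filters

Comparison of streams under all discount factors is studied by Foster and Mitra (2003) and Chambers and Echenique (2020). Dietz and Matei (2016) vary discounting and utility together. The order we use is of this kind.

The constant $0.9025^2\approx0.8145$ is classical for a single linear filter. It is the efficiency of the best one-pole filter for a rectangular pulse (Skolnik, 1980), and it arises in the comparison of EWMA and CUSUM charts (Srivastava and Wu, 1993). What we add is that it bounds every nonlinear monotone bank.

**Positioning.** The proof uses Le Cam's local changes of measure (van der Vaart, 1998), the cone decomposition of Moreau (1962), and a sign-change argument in the manner of Karlin and Novikoff (1963). The "cushion" in our coupling is akin to sprinkling in percolation. We know of no earlier distributional ceiling for monotone banks of unrestricted width.

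## 3 Monotone Banks: Problem and Architecture

We index a sequence $x=(x_0,\dots,x_{T-1})$ by lag, so $x_0$ is the newest exposure. A **bank** is a score

$$f(x)=F\big(E_1(x),\dots,E_K(x),\max_jx_j,\min_jx_j\big),\qquad E_i(x)=\sum_{j<T}\alpha_i^{\,j}g_i(x_j).$$

Here $K$ is arbitrary, $\alpha_i\in[0,1]$, each $g_i$ is non-decreasing, and $F$ is Borel and non-decreasing in every argument. This covers Tan's two-state model, and every basis in its ten-basis library except the run and the early window.

Write $x\sqsubseteq y$ if

$$\sum_{j<T}\alpha^j\big(\mathbf 1[y_j>\tau]-\mathbf 1[x_j>\tau]\big)\ge0\qquad\text{for all }\tau\in\mathbb R,\ \alpha\in(0,1).\tag{1}$$

**Lemma 1 (Banks respect the order).** *If $x\sqsubseteq y$, then $f(x)\le f(y)$ for every bank $f$.*

*Proof.* By continuity, (1) also holds at $\alpha\in\{0,1\}$. On the finitely many entries of $x$ and $y$, each $g_i$ is a constant plus a non-negative combination of threshold indicators. Hence $E_i(x)\le E_i(y)$. The case $\alpha=1$ orders the maxima and the minima. ∎

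Our upper bounds use nothing else about banks. They therefore also cover ensembles and dropout averages.

## 4 Exposure Processes and Targets

### 4.1 Exposure processes

The law of the exposures $(X_j)$ is fixed and satisfies one of two assumptions.

- **(I)** The $X_j\ge0$ are i.i.d., with finite positive variance.
- **(M)** $X_j=\psi(Z_j)\in[0,M]$ with $M>0$, and both $0$ and $M$ have positive probability. The process $Z$ is a stationary Markov chain on a standard Borel space, with marginal $\pi$. The pair $(Z_0,Z_1)$ has a strictly positive density with respect to $\pi\otimes\pi$. The mixing coefficient $\beta(j)=\|\mathrm{Law}(Z_0,Z_j)-\pi\otimes\pi\|_{TV}$ decays geometrically.

Define the long-run covariance and variance by

$$\Gamma(g,g')=\sum_{j\in\mathbb Z}\mathrm{Cov}\big(g(X_0),g'(X_j)\big),\qquad\sigma^2=\Gamma(\mathrm{id},\mathrm{id}).$$

Under (M), also put $\Gamma_1(g,g')=\mathbb E\,\mathrm{Cov}(g(X_1),g'(X_1)\mid Z_0,Z_2)$. Conditioning on the even lags makes the odd lags independent, so

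$$\Gamma_1(g,g)\le2\Gamma(g,g).\tag{2}$$

Positivity of the density gives $\Gamma_1(\mathrm{id},\mathrm{id})>0$, and hence $\sigma>0$.

The sign condition is:

- **(P)** $\Gamma(\mathrm{id},g)\ge0$ for every bounded non-decreasing $g$.

It holds for two-valued exposures, on which $g$ is affine. It also holds for associated processes, in which non-decreasing functions are non-negatively correlated. In particular, it holds under (I).

Tan's regime-switching generator satisfies (M) when run in stationarity with fixed parameters and a cap. Take $Z$ to consist of the regime, the autoregressive residual and the spike. Geometric mixing follows from the drift function $1+|\text{residual}|$ (Meyn and Tweedie, 2009). If the two regimes have equal volatility, these three components are independent and each is associated, so (P) holds as well.

### 4.2 Targets and scaling

Let $n\to\infty$ with $T/n\to r\in(0,\infty]$. A *profile* is a bounded, piecewise continuous function on $[0,\infty)$ that decays at least exponentially. Fix a profile $a\ge0$ with $\int_0^ra^2=1$. The target is

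$$W_n=\frac1{\sigma\sqrt n}\sum_{j<T}a(j/n)\,(X_j-\mathbb EX_0).$$

For $r>1$, the choice $a=\mathbf 1_{[0,1)}$ gives the standardized trailing mean of length $w=n$.

Let $\mathcal H$ be the completion of the bounded Borel functions under $\Gamma$, modulo null elements. It contains $\mathrm{id}$. It is separable, because uniformly bounded $L^2$ convergence implies convergence under $\Gamma$. Put $\mathbb H=L^2((0,r);\mathcal H)$ and $e_\lambda(s)=e^{-\lambda s}$. We use two closed convex cones:

- $C_0\subset L^2(0,r)$ is generated by the $e_\lambda$ with $\lambda>0$.
- $C\subset\mathbb H$ is generated by the $e_\lambda\otimes g$ with $\lambda>0$ and $g$ bounded and non-decreasing.

Writing $\Pi$ for metric projection, define

$$u=a\otimes\mathrm{id}/\sigma,\qquad\rho=\|\Pi_Cu\|.$$

By Moreau's decomposition, $\Pi_Cu$ is the unique $u'\in C$ such that $u'-u$ is orthogonal to $u'$ and lies in the dual cone $C^*=\{v:\langle v,c\rangle\ge0\text{ for all }c\in C\}$.

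### 4.3 Evaluation protocol

The *rank* $R_n$ of a score $f_n(X)$ is its population quantile, with ties broken uniformly at random. It is uniform on $(0,1)$. Spearman correlation is the correlation of two such ranks, with independent tie-breaking. We write $\Phi$ for the standard normal distribution function.

## 5 Results

The table lists the limiting ceilings over all banks. The first three rows assume (I), or (M) with (P). The last two assume (I).

| Target | Pearson | Spearman | Attained by |
|---|---|---|---|
| Trailing mean, $T/w\to\infty$ | 0.9025 | 0.8941 | one EWMA |
| Trailing mean, $T=2w$ | 0.9059 | 0.8978 | one EWMA |
| Mean of the oldest third | 0.5774 | 0.5593 | the cumulative sum |
| Longest run | not treated | 0 | a constant score |
| Early-window EWMA, fixed decay | not treated | 0 | a constant score |

### 5.1 A nonlinear head adds nothing (C1)

**Theorem 1 (Ceiling for all banks).** *Assume (I) or (M). Let $U,W$ be jointly normal, standardized, with correlation $\rho$. For every sequence of banks $f_n$, every $p\in(0,1)$ and every $t\in\mathbb R$,*

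$$\limsup_n\ \mathbb P(R_n>p,\ W_n>t)\le\mathbb P(\Phi(U)>p,\ W>t).\tag{3}$$

*Conversely, for every $\varepsilon>0$ there is a sum of a fixed number of channels, with decays $e^{-\lambda_i/n}$, that is asymptotically jointly normal with $W_n$ at correlation at least $\rho-\varepsilon$.*

*Proof.* See Appendices A and B. ∎

**Corollary 1 (The usual metrics).** *In the setting of Theorem 1, the following bounds hold in the limit superior and cannot be lowered.*

1. *The Pearson correlation of $f_n$ with $W_n$, when defined, is at most $\rho$.*
2. *The Spearman correlation is at most $\frac6\pi\arcsin(\rho/2)$.*
3. *If a label is positive with probability $\ell(W_n)$ given $X$, with $\ell$ non-decreasing and non-constant, then the AUC of $f_n$ is at most that of $U$ for the label probability $\ell(W)$.*

*Proof.* Let $(R,W')$ be a subsequential limit of $(R_n,W_n)$. It has the same marginals as $(\Phi(U),W)$. By (3) and Hoeffding's covariance identity,

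$$\mathbb E[A(R)B(W')]\le\mathbb E[A(\Phi(U))B(W)]$$

for all non-decreasing square-integrable $A$ and $B$.

Part 2 is the case $A=\mathrm{id}$, $B=\Phi$. Part 3 is the case $A=\mathrm{id}$, $B=\ell$, because $\mathrm{AUC}=\frac12+\mathrm{Cov}(R_n,\ell(W_n))/(m(1-m))$ with $m=\mathbb E\ell(W_n)$.

For part 1, write the standardized score as $A_n(R_n)$, where $A_n$ is its quantile function. Along a subsequence, $A_n\to A$ almost everywhere, with $\int A^2\le1$. The $W_n^2$ are uniformly integrable by (4) below, and so are the products $A_n(R_n)W_n$. The correlation therefore tends to

$$\mathbb E[A(R)W']\le\rho\,\mathbb E[A(\Phi(U))U]\le\rho.$$

Sharpness follows from the converse in Theorem 1. ∎

### 5.2 One channel is optimal for windows (C2)

**Lemma 2 (Reduction to the profile).** *Assume (I) or (M), and let $a_1=\Pi_{C_0}a$. Then $\rho\ge\|a_1\|>0$. Under (P), $\Pi_Cu=a_1\otimes\mathrm{id}/\sigma$ and $\rho=\|a_1\|$. If $a_1\ne a$, then $\rho<1$, and the equality $\rho=\|a_1\|$ forces (P).*

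*Proof.* Since $\langle a,e_1\rangle>0$, we have $a_1\ne0$. Put $h=a_1-a$, so that $\langle h,a_1\rangle=0$ and $\langle h,e_\lambda\rangle\ge0$ for all $\lambda>0$. The point $a_1\otimes\mathrm{id}/\sigma$ lies in $C$, at distance $\|h\|$ from $u$. Hence $1-\rho^2\le1-\|a_1\|^2$.

Equality holds exactly when this point is the projection. That happens exactly when $\langle h,e_\lambda\rangle\,\Gamma(\mathrm{id},g)\ge0$ for every generator $e_\lambda\otimes g$ of $C$, so (P) is sufficient. If $h\ne0$, uniqueness of Laplace transforms gives some $\langle h,e_\lambda\rangle>0$, so (P) is also necessary.

It remains to show $\rho<1$ when $a_1\ne a$. Under (I), this follows from (P). Under (M), the functional $\Gamma_1(\cdot,\mathrm{id})$ is bounded on $\mathcal H$ by (2), and it is non-negative on non-decreasing functions. Applied at each $s$, it maps $C$ into $C_0$. It maps $u$ to a positive multiple of $a\notin C_0$. Thus $u\notin C$. ∎

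**Theorem 2 (Trailing means).** *Assume (I) or (M). Let $w\to\infty$ with $T/w\to r\in(1,\infty]$, and define*

$$\rho_r^2=\max_{\lambda>0}J(\lambda),\qquad J(\lambda)=\frac{2(1-e^{-\lambda})^2}{\lambda(1-e^{-2r\lambda})}.$$

*The ceiling $\rho$ for the trailing mean of length $w$ satisfies $\rho_r\le\rho<1$. It equals $\rho_r$ if and only if (P) holds. In that case it is attained by the single channel $\sum_je^{-\lambda_rj/w}x_j$, where $\lambda_r$ maximizes $J$.*

*For $r=\infty$, the maximizer $\lambda_\infty=1.2564\ldots$ solves $e^\lambda=1+2\lambda$, and $\rho_\infty=0.9025\ldots$*

*Proof.* For $a=\mathbf 1_{[0,1)}$ we have $J(\lambda)=\langle a,e_\lambda\rangle^2/\|e_\lambda\|^2$. This tends to $0$ as $\lambda\to\infty$. As $\lambda\to0$, it equals $r^{-1}(1+(r-1)\lambda+O(\lambda^2))$ if $r<\infty$, and it tends to $0$ if $r=\infty$. So the maximum is attained at some $\lambda_r>0$.

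Put $c=\langle a,e_{\lambda_r}\rangle/\|e_{\lambda_r}\|^2$ and $h=ce_{\lambda_r}-a$. The choice of $c$ and the equation $J'(\lambda_r)=0$ give

$$\int_0^rh(s)e^{-\lambda_rs}\,ds=\int_0^rs\,h(s)e^{-\lambda_rs}\,ds=0.$$

The function $h$ is decreasing on $(0,1)$ and positive on $(1,r)$. By the first identity, it is therefore negative on an interval $(s_0,1)$ with $0\le s_0<1$, and non-negative elsewhere in $(0,r)$.

Fix $\lambda>0$. Let $d(s)$ be the convex function $e^{(\lambda_r-\lambda)s}$ minus its secant line through $s_0$ and $1$. Then $hd\ge0$, and the two identities yield

$$\langle h,e_\lambda\rangle=\int_0^rh(s)\,d(s)\,e^{-\lambda_rs}\,ds\ge0.$$

Thus $\Pi_{C_0}a=ce_{\lambda_r}$, which differs from $a$ and has norm $\rho_r$. Now apply Lemma 2. Attainment follows from (4) below. ∎

For example, let the label say whether the trailing mean exceeds its expectation. The trailing mean itself has AUC $1$. Under (P) with $r=\infty$, the best limiting AUC of a bank is $\frac12+\frac2\pi\arcsin(\rho_\infty/\sqrt2)=0.9406\ldots$

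For the mean of the oldest third, take $r=1$ and $a=\sqrt3\,\mathbf 1_{[2/3,1)}$. The function $1/\sqrt3-a$ is non-increasing with mean zero, so its inner product with every $e_\lambda$ is non-negative. Hence $a_1$ is the constant $1/\sqrt3$, which gives the third row of the table.

### 5.3 Runs and early windows fall to chance (C3)

**Theorem 3 (Zero ceilings).** *Assume (I), and let $S_T$ be one of the following:*

1. *the longest run above a fixed $\tau$, where $0<\mathbb P(X_0>\tau)<1$;*
2. *the early-window EWMA $\sum_{i<t_0}\alpha_0^iX_{T-t_0+i}$, with $t_0=\lfloor T/3\rfloor$ and fixed $\alpha_0\in(0,1)$.*

*For every sequence of banks, every $p\in(0,1)$ and all thresholds $t_T$,*

$$\limsup_T\ \big[\mathbb P(R_T>p,\ S_T>t_T)-(1-p)\,\mathbb P(S_T>t_T)\big]\le0.$$

*In particular, the Spearman correlation with $S_T$ has limit superior at most zero.*

*Proof.* See Appendix C. ∎

## 6 Discussion and Limitations

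**The cost of monotonicity by construction.** With $T$ distinct decays and a signed linear head, the channels reproduce the trailing mean exactly, since a Vandermonde matrix is invertible. That score is monotone in every exposure. The loss in Theorem 2, about 18.5% of the variance under (P) with $r=\infty$, thus comes from requiring the head to be monotone in the channels. Adding the window as an explicit basis, as Tan does, removes the loss. Adding more EWMA channels cannot.

**Scope.** The results are limits for a fixed data law, and we prove no rate. They do not bound Tan's measurements, which use short windows and draw new process parameters for each sequence. For the capped, fixed-parameter generator with unequal volatilities, we have not verified (P). There we obtain $\rho_r\le\rho<1$.

**Future work.** Stacked layers, input-dependent decays and coupled recurrences need not respect (1). Their ceilings are not addressed here.

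## 7 Conclusion

For the processes of Section 4, the best long-horizon ranking of a stretched weighted mean by a monotone bank is given by a cone projection. For a trailing window under (P), that projection is a single exponential. Tan's one-channel design is then already optimal among banks, and its remaining error cannot be removed by training or by width.

## Broader Impact Statement

This work uses no data. Its bounds may help validators decide when a monotone scorecard needs explicit window or run features. They say nothing about fairness or calibration.

## Appendix A: The coupling

A *test element* is a finite sum $v=\sum a_i\otimes g_i$, where the $a_i$ are profiles and each $g_i$ is centered and is either bounded or the centered identity. It is a *step element* if all $g_i$ are bounded and all $a_i$ are indicators of bounded intervals. Put

$$G_n(v)=n^{-1/2}\sum_{j<T}v(j/n,X_j).$$

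For every test element,

$$G_n(v)\Rightarrow N(0,\|v\|^2),\qquad\mathbb EG_n(v)^2\to\|v\|^2.\tag{4}$$

For step elements, this is the central limit theorem for bounded, geometrically mixing stationary sequences (Davydov, 1968), with sums over disjoint intervals asymptotically independent. It extends to test elements by the bound $\mathrm{Var}\sum c_jg(X_j)\le C_g\sum c_j^2$ and, under (I), by truncation. In particular, it applies to $W_n=G_n(u)$.

Fix levels $x_-<x_+$ with $\mathbb P(X_0\le x_-)>0$ and $\mathbb P(X_0\ge x_+)>0$. Under (M), take $x_-=0$ and $x_+=M$.

**Lemma 3 (Dominating change of measure).** *Let $0<\kappa<\kappa'<r$ and $\varepsilon>0$. Let $v$ be a step element that vanishes unless $s\in[\kappa,\kappa')$ and $x\in[x_-,x_+]$. Suppose that*

$$\langle v,e_\lambda\otimes\mathbf 1_{>\tau}\rangle\ge-\varepsilon e^{-\lambda\kappa}\qquad\text{for all }\lambda>0,\ \tau\in\mathbb R.\tag{5}$$

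*Fix step elements $u_1,u_2$. Then $X$ can be coupled with a sequence $Y$ so that the following hold.*

*(a) $\mathbb P(X\sqsubseteq Y)\to1$.*

*(b) $|G_n(u_i)(Y)-G_n(u_i)(X)-\langle u_i,v\rangle|\le6\varepsilon\sup|u_i|+o_P(1)$ for $i=1,2$.*

*(c) There are $L_n,L_n'\ge0$ with $\mathbb EH(Y)=\mathbb E[H(X)L_nL'_n]$ for every bounded Borel $H$. The $L_n$ are uniformly integrable, and*

$$L_n=e^{G_n(v)-\|v\|^2/2}+o_P(1),\qquad\limsup_n\mathbb E|L_nL_n'-L_n|\le\big(e^{18\varepsilon^2/(q^2\kappa)}-1\big)^{1/2}.$$

*Here $q>0$ depends only on the process and on $x_\pm$.*

*Proof.* We treat (M) first and list the changes for (I) at the end.

**Blocks.** Fix an integer $b\ge2$. The *blocks* are $I_k=\{kb+1,\dots,kb+b-1\}$, for $\kappa n\le kb<\kappa'n$. The *cushion sites* are the odd lags $j<\kappa n$. Let $\mathcal F$ be generated by all the remaining $Z_j$. Given $\mathcal F$, the blocks and cushion sites are independent, and the law of each depends only on its two neighbours.

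Put

$$S_k(g)=\sum_{j\in I_k}g(X_j),\qquad m_k(g)=\mathbb E[S_k(g)\mid Z_{kb},Z_{kb+b}],\qquad\bar S_k=S_k-m_k.$$

The law of $(Z_0,Z_j,Z_b)$ is within $\beta(j)+\beta(b-j)$ of $\pi^{\otimes3}$ in total variation. For bounded centered $g$, it follows that

$$\|\mathbb E[g(X_j)\mid Z_0,Z_b]\|_4\le C\|g\|_\infty\big(\beta(j)+\beta(b-j)\big)^{1/4}.$$

Summing over $j$ gives $\|m_k(g)\|_4\le C\|g\|_\infty$, uniformly in $b$. Also $\mathrm{Cov}(S_k(g),S_k(g'))=b\,\Gamma(g,g')+O(\|g\|_\infty\|g'\|_\infty)$. Therefore, for all bounded $g,g'$,

$$b^{-1}\mathbb E[\bar S_k(g)S_k(g')]=\Gamma(g,g')+O(b^{-1})\|g\|_\infty\|g'\|_\infty.\tag{6}$$

**Changing the blocks.** Let $\nu_k$ be the law of block $k$ given $\mathcal F$. Put $v_k=v(kb/n,\cdot)$ and $\xi_k=n^{-1/2}\bar S_k(v_k)$. For large $n$, $(1+\xi_k)\nu_k$ is a probability law.

Couple it maximally with $\nu_k$, independently over $k$ given $\mathcal F$. The two copies agree on the common part $(1-\xi_k^-)\nu_k$. Otherwise we call the block *replaced*. This has probability $O_b(n^{-1/2})$, and on this event the old and new copies have the sub-probability laws $\xi_k^-\nu_k$ and $\xi_k^+\nu_k$.

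The density of this change is $L_n=\prod_k(1+\xi_k)$, so

$$\log L_n=\sum_k\xi_k-\tfrac12\sum_k\xi_k^2+O_b(n^{-1/2}).$$

The ergodic theorem and (6) give $\sum\xi_k^2=\|v\|^2+O(1/b)+o_P(1)$. Moreover,

$$G_n(v)-\sum_k\xi_k=n^{-1/2}\sum_k\big(v_k(X_{kb})+m_k(v_k)\big)+O_b(n^{-1/2}).$$

The $O(n/b)$ summands on the right are centered and bounded in $L^4$. Davydov's inequality states that $|\mathrm{Cov}(A,B)|\le C\beta(j)^{1/2}\|A\|_4\|B\|_4$ for variables separated by $j$ lags. The normalized sum therefore has variance $O(1/b)$.

**The effect of the changes.** For each $j$ in a replaced block, let the measure $N^-$ put mass $n^{-1/2}$ at $(j/n,X_j)$, and let $N^+$ put mass $n^{-1/2}$ at $(j/n,Y_j)$. Fix $s$ and a bounded $g$. Given $\mathcal F$, the integral $\int_{t\le s}g\,dN^\pm$ has variance $O_b(n^{-1/2})$ and mean

$$n^{-1}\sum_{kb\le sn}\mathbb E\big[\bar S_k(v_k)^\pm S_k(g)\mid\mathcal F\big]+o(1).$$

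By the ergodic theorem, the integral converges in probability to $\int_0^sb^{-1}\mathbb E[\bar S_0(v(t))^\pm S_0(g)]\,dt$.

This convergence is uniform over all $s$ and all $g=\mathbf 1_{>\tau}$. Indeed, both sides are monotone in $s$ and in $\tau$, and the limit comes from a finite measure with atomless $s$-marginal. The Glivenko–Cantelli bracketing argument applies, using finitely many values of $s$ and finitely many functions $\mathbf 1_{>\tau}$ and $\mathbf 1_{\ge\tau}$.

Subtract the two limits and use (6). Then let $b=b_n\to\infty$ slowly enough that all the preceding errors vanish. We obtain $L_n=e^{G_n(v)-\|v\|^2/2}+o_P(1)$, together with

$$\int u_i\,d(N^+-N^-)=\langle u_i,v\rangle+o_P(1),\tag{7}$$

$$\sup_{s,\tau}\Big|D(s,\tau)-\int_0^s\Gamma(v(t),\mathbf 1_{>\tau})\,dt\Big|=o_P(1),\tag{8}$$

where $D(s,\tau)=\int_{t\le s}\mathbf 1_{>\tau}\,d(N^+-N^-)$. The $L_n$ are non-negative with mean one, and their limit law has mean one. They are therefore uniformly integrable.

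**The cushion.** For a cushion site $j$, let $q_j$ be the smaller of $\mathbb P(X_j\le x_-\mid\mathcal F)$ and $\mathbb P(X_j\ge x_+\mid\mathcal F)$. It is positive almost surely. Put $q=\mathbb Eq_j$ and $\theta=6\varepsilon/(q\kappa)$.

Independently given $\mathcal F$, move conditional mass $\theta q_j/\sqrt n$ from $\{X_j\le x_-\}$ to $\{X_j\ge x_+\}$, proportionally within each event. This completes the definition of $Y$. By the ergodic theorem and Chebyshev's inequality, $(3\varepsilon+o_P(1))\sqrt n$ sites are raised. Together with (7), this proves (b).

The density of the cushion is $L_n'=\prod_j(1+\zeta_j)$, where the $\zeta_j$ are conditionally independent and centered, with $|\zeta_j|\le\theta/\sqrt n$. Hence $\mathbb E(L_n'-1)^2\le e^{\theta^2\kappa/2}-1+o(1)$. Given $\mathcal F$, the variable $L_n$ has mean one and is independent of $L_n'$. So $\mathbb E|L_nL_n'-L_n|=\mathbb E|L_n'-1|$, which proves (c).

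**Dominance.** With probability tending to one, the supremum in (8) is at most $\varepsilon$ and at least $2\varepsilon\sqrt n$ cushion sites are raised. Work on this event, and write $\alpha=e^{-\lambda/n}$ with $\lambda>0$ arbitrary.

Both terms in (8) vanish for $s<\kappa$. Integrating by parts, the blocks contribute to (1) the amount

$$\sqrt n\int_\kappa^\infty\lambda e^{-\lambda s}D(s,\tau)\,ds\ \ge\ \sqrt n\big(\langle v,e_\lambda\otimes\mathbf 1_{>\tau}\rangle-\varepsilon e^{-\lambda\kappa}\big)\ \ge\ -2\varepsilon\sqrt n\,e^{-\lambda\kappa}.$$

If $\tau\in[x_-,x_+)$, every raised cushion site contributes at least $e^{-\lambda\kappa}$, so the total is non-negative. For every other $\tau$, the blocks contribute zero and the cushion contributes a non-negative amount. This proves (a).

**Case (I).** Take $Z=X$ and make each lag in $[\kappa n,\kappa'n)$ its own block, with $\xi_j=n^{-1/2}v(j/n,X_j)$. No separating sites are needed. Then $\sum\xi_j=G_n(v)$, and (6) holds exactly with $b=1$. A replaced entry has its old and new values in $[x_-,x_+]$, because $v$ vanishes elsewhere. The rest of the proof is unchanged. ∎

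## Appendix B: Proof of Theorem 1

**Attainment.** Approximate $\Pi_Cu$ by a finite sum $u'=\sum e_{\lambda_i}\otimes g_i$ with each $g_i$ centered, bounded and non-decreasing. The corresponding sum of channels is $\sqrt n\,G_n(u')$. By (4), it is asymptotically jointly normal with $W_n$, at correlation $\langle u',u\rangle/\|u'\|$. This approaches $\rho$.

**Passing to a limit.** If $\rho=1$, the bound (3) follows from the marginals alone, so assume $\rho<1$. Put $\varphi_n(x)=\mathbb P(R_n>p\mid X=x)$. This is a non-decreasing function of $f_n(x)$, so it respects $\sqsubseteq$. It takes values in $[0,1]$ and has mean $1-p$.

Choose a subsequence that attains the limit superior in (3). Refine it so that $\varphi_n(X)$ converges in law jointly with $G_n(v)$, for all $v$ in a countable dense family of step elements. Call the limit $(\varphi,G)$. By (4), $G$ extends to a linear, centered Gaussian process on $\mathbb H$ with covariance $\langle\cdot,\cdot\rangle$. Again by (4), the joint convergence holds for every finite list of test elements.

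**An inequality in the limit.** Let $v$ be a positive multiple of $\Pi_Cu-u$, so that $v\in C^*$. We claim that for all $u_1,u_2\in\mathbb H$ and every bounded Lipschitz $\chi\ge0$,

$$\mathbb E\big[\varphi\,\chi\big(G(u_1)+\langle u_1,v\rangle,\ G(u_2)+\langle u_2,v\rangle\big)\big]\le\mathbb E\big[\varphi\,\chi(G(u_1),G(u_2))\,e^{G(v)-\|v\|^2/2}\big].\tag{9}$$

Both sides are continuous in $u_1,u_2,v$. We may therefore take $u_1,u_2$ to be step elements, and approximate $v$ in three stages.

1. Under (I), Lemma 2 gives $v=h\otimes\mathrm{id}$ with $\langle h,e_\lambda\rangle\ge0$ for all $\lambda$. Let $x_-,x_+$ be the $\eta$ and $1-\eta$ quantiles of $X_0$, and replace $\mathrm{id}$ by
$$g_\eta(x)=\mathbf 1[x_-\le x\le x_+]\,\big(x-\mathbb E[X_0\mid x_-\le X_0\le x_+]\big).$$
This function is centered and has non-negative covariance with every bounded non-decreasing function. So $h\otimes g_\eta\in C^*$, and it tends to $v$ as $\eta\to0$. Under (M), skip this stage.

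2. Replace $v$ by
$$v_\kappa(s)=\mathbf 1[s\ge\kappa]\,e^{-\kappa s}\,v\Big(\frac{s-\kappa}{1-\kappa/r}\Big),$$
with $1/\infty=0$. A change of variables shows that $v_\kappa\in C^*$. Also $v_\kappa\to v$ as $\kappa\to0$, and $\int\|v_\kappa(s)\|\,ds<\infty$.

3. Keep $\kappa$ and $x_\pm$ fixed. Approximate $v_\kappa$, in both $L^1$ and $L^2$, by step elements $v'$ supported in intervals $[\kappa,\kappa')$ with $\kappa'<r$. Under (I), keep the factor $g_\eta$. Then $v'$ satisfies (5) for any
$$\varepsilon>\sup_\tau\|\mathbf 1_{>\tau}\|\int\|v'(s)-v_\kappa(s)\|\,ds,$$
so we may let $\varepsilon\to0$ along the approximation.

Apply Lemma 3 to $v'$, and write $\mathbf u=(u_1,u_2)$. Parts (a) and (b) give

$$\mathbb E\big[\varphi_n(X)\,\chi(G_n(\mathbf u)+\langle\mathbf u,v'\rangle)\big]\le\mathbb E\big[\varphi_n(Y)\,\chi(G_n(\mathbf u)(Y))\big]+O(\varepsilon)+o(1).$$

Use part (c) on the right and let $n\to\infty$. This yields (9) for $v'$, up to an error that vanishes with $\varepsilon$, since $q,\kappa,\chi,u_1,u_2$ are fixed. Taking the limits in stages 3, 2 and 1, in that order, proves (9).

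**Conclusion.** Put $\bar\rho=\sqrt{1-\rho^2}$, $u_1=\Pi_Cu/\rho$ and $u_2=(u-\Pi_Cu)/\bar\rho$. Then $U=G(u_1)$ and $V=G(u_2)$ are independent standard normals, and $W=G(u)=\rho U+\bar\rho V$.

Let $\bar\varphi(y,z)=\mathbb E[\varphi\mid U=y,V=z]$, and let $\gamma$ be the standard normal density. With $v=-\delta u_2$ for $\delta>0$, inequality (9) reads

$$\iint\big(\bar\varphi(y,z+\delta)-\bar\varphi(y,z)\big)\,\chi(y,z)\,\gamma(y)\,\gamma(z+\delta)\,dy\,dz\le0.$$

So for each $\delta>0$ we have $\bar\varphi(y,z+\delta)\le\bar\varphi(y,z)$ almost everywhere. By Fubini's theorem, $(\bar\varphi(y,z)-\bar\varphi(y,z'))(z-z')\le0$ for almost every $(y,z,z')$.

Given $U$, the indicator $\mathbf 1[W>t]$ is non-decreasing in $V$. Its conditional covariance with $\varphi$ is therefore at most zero. Writing $k(y)=\mathbb P(W>t\mid U=y)$, we get

$$\mathbb E\big[\varphi\,\mathbf 1[W>t]\big]\le\mathbb E[\varphi\,k(U)]\le\mathbb E\big[\mathbf 1[\Phi(U)>p]\,k(U)\big].$$

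The last step holds because $k$ is increasing, $0\le\varphi\le1$ and $\mathbb E\varphi=1-p$. The two ends of this chain are the two sides of (3). ∎

## Appendix C: Proof of Theorem 3

Define $\varphi_T$ as in Appendix B. We must show that $\mathrm{Cov}(\varphi_T(X),\mathbf 1[S_T>t_T])\le o(1)$. Put $L=\lfloor T^{0.9}\rfloor$, $b=\lfloor T^{0.1}\rfloor$ and $\eta=T^{-0.2}$. Write $X_j=Q(Z_j)$, where $Q$ is the quantile function and the $Z_j$ are independent uniforms. Set $x_-=Q(\eta)$ and $x_+=Q(1-\eta)$.

**A few old changes can be offset.** Let $X'$ arise from $X$ by a random change at lags $\ge L$, made independently of the first $L$ entries. Suppose that, with probability tending to one, at most $T^{0.15}$ entries change, and all their old and new values lie in $[x_-,x_+]$. We claim that for every event $B$ determined by $(X_j)_{j\ge L}$,

$$\mathbb E[\varphi_T(X)\mathbf 1_B]\le\mathbb E[\varphi_T(X')\mathbf 1_B]+o(1).\tag{10}$$

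To see this, form $Y$ from $X'$ as follows. For each $j<L$ with $Z_j<\eta$, replace $Z_j$ by $1-Z_j$ with probability $T^{-1/2}$, independently. This raises $(1+o_P(1))T^{0.2}$ entries across all of $[x_-,x_+)$. Each raised entry is more recent than every entry changed in $X'$. So $X\sqsubseteq Y$ with probability tending to one.

The chi-squared divergence of the new law of the first $L$ entries from the old law is at most $(1+2\eta/T)^L-1\to0$. Hence $(Y,\mathbf 1_B)$ and $(X',\mathbf 1_B)$ are $o(1)$ apart in total variation. This proves (10).

**The early window.** Let $X'$ resample the $b$ newest entries of the early window. All old and new values lie in $[x_-,x_+]$, except with probability $O(b\eta)=o(1)$.

Let $S'$ be the contribution of the $b$ old entries to $S_T$. Then $S_T-S'\to0$ in $L^1$, and $S'$ converges in law to $\sum_{i\ge0}\alpha_0^iX_i$. A convergent sum of independent variables has no atoms if the product of their largest atom masses is zero (Lévy, 1931), so this limit has no atoms. Thus $B=\{S'>t_T\}$ differs from $\{S_T>t_T\}$ with probability $o(1)$. Finally, $X'$ has the law of $X$ and is independent of $B$, so (10) gives the claim.

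**The longest run.** Put $k=\lfloor t_T\rfloor+1$ and $p_\tau=\mathbb P(X_0>\tau)$. Passing to a subsequence, assume that $\mathbb P(S_T\ge k)$ converges. We may take the limit to lie in $(0,1)$, since otherwise the covariance tends to zero. The sequence $S_T-\log_{1/p_\tau}T$ is tight (Gordon, Schilling and Waterman, 1986). Hence $k=O(\log T)$ and $p_\tau^k=O(1/T)$.

Cut the lags $\ge L$ into blocks of length $b$, leaving a remainder shorter than $b$. Call a block *bad* if it contains a run of length $k$, and let $B$ be the event that some block is bad. Then $B\subset\{S_T\ge k\}$, and the difference has probability at most

$$\big(L+b+k(T/b+1)\big)\,p_\tau^k=o(1).$$

The number of bad blocks is binomial and equals zero with probability bounded below. Its mean is therefore bounded.

Let $X'$ redraw each bad block from the block law conditioned on not being bad. This changes $O_P(b)$ entries. Given the pattern of exceedances, each old or new value lies outside $[x_-,x_+]$ with probability $O(\eta)$. So (10) applies.

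Whatever the set of bad blocks was, $X'$ has the law of $X$ given $B^c$. Hence (10) gives

$$\mathbb E[\varphi_T(X)\mid B]\le\mathbb E[\varphi_T(X)\mid B^c]+o(1),$$

which is the claim.

**Spearman correlation.** The thresholds $t_T$ were arbitrary, so the covariance bound is uniform in the threshold. It therefore also covers the events $\{S_T\ge t\}$. Given $X$, the probability that the rank of $S_T$ exceeds a level $p'$ is a convex combination of $\mathbf 1[S_T>t]$ and $\mathbf 1[S_T\ge t]$, for some $t$. Integrating over $p$ and $p'$ and applying Fatou's lemma completes the proof. ∎
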